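# Perfect Privacy under Successive Deletion Requests via Strong Stationary Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a dataset of correlated records, drawn from a known finite distribution, whose owner receives deletion requests one at a time. The requests are arbitrary but do not depend on the data. Redaction is irreversible: each request is served from the records still present, and what remains must be independent of all records requested so far. Window mechanisms, which are optimal for one request at the start of a Markov chain, can be forced to erase everything by a second request. We introduce a mechanism that is perfectly private for every request sequence, for all strictly positive sources and all ergodic Markov chains. Given the erasure pattern, the surviving records also keep their original distribution. For an ergodic chain with uniform mixing time $t_\infty$, each request costs at most $30\,t_\infty$ erasures on average. This is optimal up to a universal factor for worst-case requests and initial laws of full support, even against mechanisms that know all requests in advance. The cost per request is also bounded on weakly coupled networks of any degree, and for positive nearest-neighbor fields on $\mathbb Z^d$ with strong spatial mixing. For the zero-field Ising model in dimension $d\ge2$, bounded cost is possible exactly above the critical temperature.

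## I. Introduction

Let $X=(X_v)_{v\in V}$ be correlated records, and let $S\subseteq V$ index those whose subjects have asked to be forgotten. Erasing $X_S$ is not enough, because the other records carry information about it. Perfect privacy asks for a dataset $Y$, with each record either intact or erased, such that

$$I(X_S;Y)=0. \tag{1}$$

Ye, Liu, Parag and El Rouayheb [1] showed that (1) can be cheap. For an ergodic Markov chain $X_0,\dots,X_N$ and $S=\{0\}$, it is optimal to erase a random initial window, whose mean length is bounded independently of $N$. For symmetric chains, the window ends at a strong stationary time. They motivate the problem by legal rights to opt out, and name arbitrary sets $S$ and richer correlations as the next goals.

That motivation contains a further difficulty. Users do not all opt out at once, and a deleted record is no longer available to the owner. A second request must therefore be served from $Y$ alone. The result must still be independent of both records *jointly*, so the owner has to account for a correlation with a value it no longer holds. Windows cannot do this. After a window has hidden $X_0$, a request for a dependent record $X_m$ forces the erasure of all of $X_0,\dots,X_m$, however weak the dependence.

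We show that a different first step keeps every later request cheap. The idea is to place random *links* on sets of records, with probabilities obtained by Möbius inversion of the logarithms of the marginal distributions. A request erases the records linked to it. Occasionally this removes a distant record and spares those in between. These rare distant erasures prepare the dataset for requests that have not yet arrived.

### A. Related Works

Ye, Cho and El Rouayheb [2] gave a perfectly private redaction mechanism for any source and any set $S$, together with the converse that we use. Their mechanism, like those of [1], needs the original data and the whole set $S$. Mechanisms that act on each record separately and allow positive leakage about one record are studied in [3], [4]. Deletion under database dependencies is treated in [5], [6], with guarantees stated in terms of inference rules. Deletion compliance [7] and machine unlearning [8] remove the influence of a record on a system, and do not address what correlated records reveal about it. We know of no earlier bound on the cost of perfect privacy when successive requests are served from already redacted data.

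Several of our tools are classical. The links are modeled on the Edwards–Sokal coupling [9], which we apply to an expansion of the marginals instead of the Hamiltonian. The terms of that expansion are pointwise versions of McGill's interaction information [10]. Möbius inversion of log-probabilities also underlies Poisson representable processes [11]. Keeping an exact law on a random set is the principle of the randomness recycler [12]. Our estimates for networks adapt Dobrushin's inductive treatment of polymer models [13] and the block factorization of Olivieri and Picco [14].

### B. Contributions

*A mechanism for successive requests.* The Link-Mechanism reads only the surviving records and the new request. It is perfectly private, and it does not bias the surviving data (Theorem 1).

*The optimal order for Markov chains.* For a finite ergodic chain, $k$ requests cost at most $30kt_\infty$ erasures on average. For $k\ge2$, a long enough chain and an initial law of full support, some set of $k$ requests costs every mechanism at least $kt_\infty/22$ (Theorem 2). In the worst case, irreversibility thus costs only a universal factor.

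*Networks and lattice fields.* The cost per request is bounded under a weak coupling condition on arbitrary graphs (Theorem 3), and under strong spatial mixing for positive nearest-neighbor fields on $\mathbb Z^d$ (Theorem 4). For the zero-field Ising model this gives the exact threshold (Corollary 1).

## II. Problem Setting

The index set $V$ and all alphabets are finite. The law $\mu$ of $X$ is known, and $\mu_A$ denotes the law of $X_A$. Requests $s_1,s_2,\ldots\in V$ form an arbitrary fixed sequence, revealed one at a time. Write $S_k=\{s_1,\dots,s_k\}$.

A *deletion scheme* is a cascade of channels

$$X=Y^{(0)}\to Y^{(1)}\to Y^{(2)}\to\cdots,\qquad Y^{(k)}_v\in\{Y^{(k-1)}_v,\ast\}.$$

The $k$th channel sees only $Y^{(k-1)}$, the requests $s_1,\dots,s_k$, and fresh randomness. The scheme is *private* if, for every request sequence,

$$I\big(X_{S_k};Y^{(k)}\big)=0\qquad\text{for all }k. \tag{2}$$

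By data processing, the current and all later versions together then reveal nothing about $X_{S_k}$. Earlier versions may contain $X_{s_k}$ itself and are not covered.

Let $R_k$ be the set of indices not erased in $Y^{(k)}$. The distortion is $\mathbb E[d_H(X,Y^{(k)})]$, the expected number of erased records. A scheme has *cost at most $\kappa$ per request* if each request erases at most $\kappa$ further records in expectation. Its distortion after $k$ requests is then at most $\kappa k$.

A *one-shot* mechanism sees $X$ and $S$ and outputs a redaction satisfying (1). Every private scheme yields such a mechanism. For $A\subseteq S$ and $\mu_A(x_A)>0$, a one-shot mechanism satisfies

$$\mathbb P(Y_v=z)=\mathbb P(Y_v=z\mid X_A=x_A)\le \mathbb P(X_v=z\mid X_A=x_A) \tag{3}$$

for every symbol $z\neq\ast$. This is the argument of [2, Theorem 2].

## III. From Strong Stationary Times to Sets

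At a strong stationary time $\tau$, the state $X_\tau$ has the stationary law and is independent of $\tau$ [15]. As observed in [1], privacy also needs $\tau$ to be independent of $X_0$. The following definition asks for both properties on an arbitrary index set.

**Definition 1.** A random set $\mathsf R\subseteq V\setminus S$ is a *strong stationary set for $S$* if, for all $R\subseteq V\setminus S$, $x_R$ and $x_S$,

$$\mathbb P(\mathsf R=R,\ X_R=x_R,\ X_S=x_S)=\mathbb P(\mathsf R=R)\,\mu_R(x_R)\,\mu_S(x_S). \tag{4}$$

Releasing $X_{\mathsf R}$ is then perfectly private. It is also unbiased: given the erasure pattern, the released values have their original marginal law.

Under successive requests, such sets cannot be complements of windows unless the cost is very large.

**Proposition 1.** Let $V=\{0,\dots,N\}$. Suppose a private scheme serves $s_1=0$ by erasing a random prefix and nothing else. If $s_2=m$ and $X_0,X_m$ are dependent, then $Y^{(2)}$ erases all of $X_0,\dots,X_m$ almost surely.

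*Proof.* Let $E$ be the event that $Y^{(2)}$ retains one of these records. On $E$ the prefix ends before $m$, so $Y^{(1)}_m=X_m$. Each event $E\cap\{X_m=y\}$ is therefore determined by $Y^{(1)}$ and fresh randomness, and is independent of $X_0$. If $\mathbb P(E)>0$, then $X_0$ and $X_m$ are independent given $E$. But (2) with $k=2$ says that conditioning on $E$ does not change their joint law, a contradiction. ∎

**Example 1.** Take a stationary binary symmetric chain with flip probability $p\in(0,1/2)$. The optimal mechanism of [1] hides $X_0$ with at most $1/(2p)$ erasures on average. A subsequent request for $X_N$ erases all $N+1$ records.

## IV. Main Results

### A. The Link-Mechanism

Strongly dependent records will be handled in groups. Partition $V$ into *cells*, and put a partial order on the set $\mathcal C$ of cells. We identify a set of cells with the indices it covers, while $|\cdot|$ counts cells. Write $\downarrow\! A$ and $\uparrow\! A$ for the cells below and above $A$, including $A$ itself. A set $U$ is *closed* if $\downarrow\! U=U$.

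Give each cell $j$ a probability kernel $q_j(x_j\mid x_{<j})$, where $x_{<j}$ lists the values in the cells strictly below $j$. For closed $U$, put $q_U=\prod_{j\in U}q_j$. In the simplest case the cells are single records, no two are comparable, and every set is closed.

**Definition 2.** A *link representation* of $\mu$ consists of such cells and kernels, and of finite functions $J_\gamma(x_\gamma)\ge0$ indexed by the nonempty closed sets $\gamma$, such that for every closed $U$,

$$\mu_U(x_U)=c_U\,q_U(x_U)\exp\Big(\sum_{\gamma\subseteq U}J_\gamma(x_\gamma)\Big) \tag{5}$$

with a constant $c_U>0$. Its *branching number* is

$$\theta=\max_{i\in\mathcal C}\sum_{\gamma\ni i}(|\gamma|-1)\,\|J_\gamma\|_\infty .$$

The essential point is that one family $(J_\gamma)$ describes every closed marginal.

Every strictly positive source has a link representation. Take single records as unordered cells, $q_v=\mu_v$ and $J_{\{v\}}=0$. For $|\gamma|\ge2$, set

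$$\ell_\gamma=\sum_{A\subseteq\gamma}(-1)^{|\gamma\setminus A|}\log\mu_A(x_A),\qquad J_\gamma=\ell_\gamma-\min\ell_\gamma .$$

Möbius inversion gives (5).

**Link-Mechanism.** Let $R$ be the closed set of surviving cells, initially $\mathcal C$. When a record in cell $j$ is requested:

1. Declare each nonempty closed $\gamma\subseteq R$ to be a *link*, independently, with probability $1-e^{-J_\gamma(X_\gamma)}$.
2. Let $C$ consist of $\downarrow\! j$ and all cells joined to it by a chain of overlapping links.
3. Erase $\uparrow\! C$, and discard the links.

The new surviving set $R\setminus\uparrow\! C$ is again closed. The mechanism reads no erased value and stores nothing besides the redacted data.

**Theorem 1 (Link-Mechanism).** Let $\mu$ have a link representation.

(a) For every request sequence and every $k$, the set $R_k$ is a strong stationary set for $S_k$. In particular, the scheme is private. The law of $Y^{(k)}$ given $X$ depends on the requests only through the set $S_k$.

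(b) Suppose $\theta<1$, each cell holds at most $n$ records, and $|\downarrow\! j|,|\uparrow\! j|\le b$ for all $j$. Then the cost per request is at most $nb^2/(1-\theta)$, even conditionally on $X$ and on the past.

**Example 2.** For two records with a positive law, a request for $X_0$ leaves $X_1$ with probability $a\,\mu_1(X_1)/\mu(X_1\mid X_0)$, where $a=\min_{x_0,x_1}\mu(x_1\mid x_0)/\mu_1(x_1)$. This is the first step of the Aldous–Diaconis construction [15], with the minimum also taken over initial states.

### B. Markov chains

Let $X_0,\dots,X_N$ be an irreducible aperiodic chain on at least two states, with transition matrix $P$ and stationary law $\pi$. The matrix may have zero entries. Its uniform mixing time is

$$t_\infty=\min\Big\{t\ge1:\ \max_{x,y}\Big|\frac{P^t(x,y)}{\pi(y)}-1\Big|\le\frac12\Big\}.$$

**Theorem 2 (Markov chains).**

(a) For every initial law and every $N$, there is an explicit link representation for which the Link-Mechanism has cost at most $30\,t_\infty$ per request.

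(b) Suppose the initial law has full support, $k\ge2$ and $N\ge kt_\infty$. There is a set $S$ of $k$ indices for which every one-shot mechanism has distortion at least $kt_\infty/22$.

Part (a) extends to hidden Markov sources if the owner may keep one auxiliary label per record. The pair (hidden state, observation) is an ergodic chain on its support, with the same $t_\infty$ as the hidden chain. The owner draws a hidden path from its posterior once, runs the mechanism on the pairs, and erases each imputed state together with its record. Summing (4) over the imputed states gives (4) for the observations.

### C. Networks and lattice fields

Consider a pairwise model

$$\mu(x)\propto\prod_v\nu_v(x_v)\,\exp\Big(\sum_{\{u,v\}}\phi_{uv}(x_u,x_v)\Big), \tag{6}$$

with strictly positive probability vectors $\nu_v$ and finite potentials $\phi_{uv}$.

**Theorem 3 (Weakly coupled networks).** If $\sum_u\|\phi_{uv}\|_\infty\le1/400$ for every $v$, there is a link representation with cost at most $6/5$ per request.

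No bound on the degrees or the alphabets is needed. On lattices, weak coupling can be replaced by decay of correlations. For $V\subset\mathbb Z^d$, say that $\mu$ has *strong spatial mixing* with constants $M,\lambda>0$ if

$$\big|\log\mu(x_v\mid x_A)-\log\mu(x_v\mid x'_A)\big|\le Me^{-\lambda\|u-v\|_\infty} \tag{7}$$

whenever $v\notin A\subseteq V$ and $x_A,x'_A$ differ only at $u$.

**Theorem 4 (Lattice fields).** Let $V\subset\mathbb Z^d$ be finite. Let $\mu$ have the form (6) with nearest-neighbor potentials, and satisfy (7). There is a link representation whose cost per request is bounded by a constant depending only on $d$, $M$ and $\lambda$.

**Corollary 1 (Ising threshold).** Let $d\ge2$ and $\beta\ge0$. Consider $\mu(x)\propto\exp(\beta\sum_{u\sim v}x_ux_v)$, with $x_v=\pm1$, on the boxes $\{-r,\dots,r\}^d$. Private deletion schemes with cost per request bounded uniformly in $r$ exist if and only if $\beta<\beta_c(d)$, the critical inverse temperature.

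## V. Proofs of Theorems

### A. Proof of Theorem 1

Say that $\gamma$ *crosses* $A$ if it meets $A$ and is not contained in $A$. For closed sets $A\subseteq B$, define

$$\sigma_{A,B}(x_B)=\exp\Big(-\sum_{\gamma\subseteq B,\ \gamma\text{ crosses }A}J_\gamma(x_\gamma)\Big).$$

This is the probability, given the data, that no link inside $B$ crosses $A$.

**Lemma 1.** Let $A,T\subseteq B$ be closed sets with $A\cap T=\emptyset$. There is a constant $\kappa_{A,B}$ such that

$$\sum_{x_{B\setminus(A\cup T)}}\mu_B(x_B)\,\sigma_{A,B}(x_B)=\kappa_{A,B}\,\mu_A(x_A)\,\mu_T(x_T).$$

*Proof.* Let $U$ be the largest closed subset of $B$ disjoint from $A$, so that $T\subseteq U$. A nonempty closed $\gamma\subseteq B$ that does not cross $A$ lies in exactly one of $A$ and $U$. Applying (5) to $B$, $A$ and $U$ gives

$$\mu_B\,\sigma_{A,B}=\frac{c_B}{c_Ac_U}\,\mu_A\,\mu_U\prod_{j\in B\setminus(A\cup U)}q_j .$$

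Since $A\cup U$ is closed, the remaining cells can be summed out from the top down, and each kernel sums to one. Then sum over $x_{U\setminus T}$. ∎

**Step 1: a single draw of the links.** Given $X$, draw links once among all nonempty closed sets. Call a closed set *sealed* if no link crosses it. A union of sealed sets is sealed. So for each closed $T$ there is a largest sealed set disjoint from $T$, which we denote by $\mathsf R(T)$. We use two facts.

(i) The event $\{\mathsf R(T)=B\}$ does not depend on the links inside $B$. For closed $B$ disjoint from $T$, it says that $B$ is sealed and that no closed $B'\supsetneq B$ disjoint from $T$ is sealed. A subset of $B$ crosses none of these sets.

(ii) If $B$ is sealed, a closed $A\subseteq B$ is sealed exactly when no link inside $B$ crosses it.

Fix a closed $A$ disjoint from $T$. If $A$ is sealed, then $A\subseteq\mathsf R(T)$. The links are independent given $X$, so (i) and (ii) give

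$$\sigma_{A,\mathcal C}(x)=\sum_{B\supseteq A}\mathbb P(\mathsf R(T)=B\mid X=x)\,\sigma_{A,B}(x_B), \tag{8}$$

where $B$ ranges over closed sets disjoint from $T$.

We claim that, for some constants $\omega(A)$,

$$\mathbb P(\mathsf R(T)=A,\ X_A=x_A,\ X_T=x_T)=\omega(A)\,\mu_A(x_A)\,\mu_T(x_T). \tag{9}$$

Use downward induction on $|A|$. Multiply (8) by $\mu(x)$ and sum over the coordinates outside $A\cup T$.

- By Lemma 1, the left side becomes $\kappa_{A,\mathcal C}\,\mu_A\mu_T$.
- The term $B=A$ becomes the left side of (9), because $\sigma_{A,A}=1$.
- By the induction hypothesis, a term $B\supsetneq A$ becomes $\omega(B)\,\mu_T\sum_{x_{B\setminus A}}\mu_B\sigma_{A,B}$. By Lemma 1 with an empty second set, this equals $\omega(B)\kappa_{A,B}\,\mu_A\mu_T$.

This proves (9). Summing it over $x_A$ and $x_T$ shows that $\omega(A)=\mathbb P(\mathsf R(T)=A)$.

**Step 2: successive requests.** Let $T_k$ be the smallest closed set covering $S_k$. We show that, given $X$, the set $R_k$ has the law of $\mathsf R(T_k)$. For $k=0$, both equal $\mathcal C$.

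Let $s_k$ lie in cell $j$, and condition on $X$ and on $\mathsf R(T_{k-1})=B$. By (i), the links inside $B$ still have their original independent law, which is the law the mechanism uses when $R_{k-1}=B$. We have $\mathsf R(T_k)\subseteq B$. By (ii), $\mathsf R(T_k)$ is the largest closed subset of $B$ that avoids $\downarrow\! j$ and is crossed by no link inside $B$.

This largest subset is $B\setminus\uparrow\! C$, with $C$ formed from the links inside $B$. Indeed, any such subset avoids $C$, and being closed, it avoids $\uparrow\! C$. Conversely, a link that meets $\uparrow\! C$ is closed, so it meets $C$ and is contained in $C$. Hence no link inside $B$ crosses $B\setminus\uparrow\! C$.

The two processes therefore have the same transition probabilities given $X$. Since $S_k$ is covered by $T_k$, part (a) follows from (9).

**Step 3: the cost.** Given $X$ and the past, $\gamma$ is a link with probability at most $\|J_\gamma\|_\infty$, independently of the others. If a cell $i'\ne i$ is joined to $i$, there are distinct cells $i=i_0,\dots,i_r=i'$ and distinct links $\gamma_1,\dots,\gamma_r$ with $i_{t-1},i_t\in\gamma_t$. The expected number of such sequences of length $r$ starting at $i$ is at most $\theta^r$. Thus

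$$\mathbb E\,|\{i\}\cup\{\text{cells joined to }i\}|\le\frac1{1-\theta}. \tag{10}$$

It follows that $\mathbb E|C|\le b/(1-\theta)$. Each cell of $C$ causes at most $nb$ erasures, which proves (b). ∎

### B. Proof of Theorem 2

Put $h_t(x,y)=P^t(x,y)/\pi(y)-1$. Both $h_t(x,\cdot)$ and $h_t(\cdot,y)$ have mean zero under $\pi$, and

$$h_{s+t}(x,y)=\sum_z\pi(z)\,h_s(x,z)\,h_t(z,y). \tag{11}$$

**Achievability.** Let $L=5t_\infty$. By (11), $\|h_{gL}\|_\infty\le32^{-g}$ for $g\ge1$.

Each *skeleton* record $Z_i=X_{iL}$ is a minimal cell, and its kernel is its marginal law $p_i$. The records strictly between two consecutive skeleton records form a *gap* cell, placed above those two. The records after the last skeleton record, if any, form a gap cell above it. The kernel of a gap is its conditional law given the skeleton records below it, chosen arbitrarily where this is undefined.

For $i<j$ and $g=j-i$, define

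$$\iota_{ij}(z_i,z_j)=\log\frac{P^{gL}(z_i,z_j)}{p_j(z_j)}.$$

The numerator and the denominator both lie within a factor $1\pm32^{-g}$ of $\pi(z_j)$. Therefore

$$|\iota_{ij}|\le\eta_g:=\log\frac{1+32^{-g}}{1-32^{-g}}\le2.01\cdot32^{-g}.$$

For a set $\gamma$ of at least two skeleton cells, with first element $i$ and last element $j$, put

$$J_\gamma=\eta_{j-i}+(-1)^{|\gamma|}\,\iota_{ij}(z_i,z_j)\in[0,2\eta_{j-i}]. \tag{12}$$

Put $J_\gamma=0$ for all other closed sets.

To check (5), let $U$ be closed with skeleton part $A$. By the Markov property, $\mu_U=q_U\exp(\sum\iota_{ij})$, where the sum runs over pairs that are consecutive in $A$. Now fix any $i<j$ in $A$. The sum of $(-1)^{|\gamma|}$ over the sets $\gamma\subseteq A$ with endpoints $i$ and $j$ is $1$ if the pair is consecutive in $A$, and $0$ otherwise. Hence $\sum_{\gamma\subseteq U}J_\gamma$ equals the sum over consecutive pairs plus a constant, which is (5).

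At most $(g+1)2^{g-1}$ skeleton sets of span $g$ contain a given cell, and each has $|\gamma|-1\le g$. So

$$\theta\le\sum_{g\ge1}(g+1)2^{g-1}\cdot g\cdot2\eta_g\le2.01\sum_{g\ge1}g(g+1)16^{-g}<\frac13 .$$

At most two skeleton cells lie below the requested cell. By (10), $C$ contains at most three skeleton cells on average. The set $\uparrow\! C$ consists of these cells and their adjacent gaps, with fewer than $2L$ records for each. The cost is thus at most $6L=30\,t_\infty$.

**Converse.** Every $X_t$ has full support, so (3) forces every index of $S$ to be erased. This settles the case $t_\infty\le2$. Otherwise let $m=\lceil t_\infty/2\rceil-1$, so that $1\le m<t_\infty/2$.

Suppose that $h_m\le1/2$ everywhere. A mean-zero variable with values in $[-1,1/2]$ has second moment at most $1/2$. Then (11) and the Cauchy–Schwarz inequality give $\|h_{2m}\|_\infty\le1/2$, contradicting $2m<t_\infty$. So there are states $x,y$ with $P^m(x,y)=\rho\,\pi(y)$ and $\rho>3/2$.

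Take $S=\{0,m,\dots,(k-1)m\}$. Fix consecutive elements $a,a+m$ of $S$ and $0\le t\le m$. Let $\nu(z)=\mathbb P(Y_{a+t}=z)$. By (3), for all states $x',y'$,

$$P^m(x',y')\,\nu(z)\le P^t(x',z)\,P^{m-t}(z,y'). \tag{13}$$

Multiplying by $\pi(x')$ and summing over $x',y'$ gives $\nu(z)\le\pi(z)$. Using (13) at $(x,y)$, we obtain

$$\rho\,\nu(z)^2\le\rho\,\nu(z)\pi(z)\le P^t(x,z)\cdot\frac{\pi(z)P^{m-t}(z,y)}{\pi(y)}.$$

Each factor on the right sums to one over $z$. By Cauchy–Schwarz, $\sum_z\nu(z)\le\rho^{-1/2}$.

Every index from $0$ to $(k-1)m$ is therefore erased with probability at least $1-\sqrt{2/3}$. There are $(k-1)m+1\ge k(m+1)/2\ge kt_\infty/4$ such indices, and $(1-\sqrt{2/3})/4>1/22$. ∎

### C. Proof of Theorem 3

Theorems 3 and 4 rest on the following lemma, which is proved in the Appendix.

**Lemma 2.** Fix ordered cells and strictly positive kernels. Suppose that

$$\mu=\mathcal Z^{-1}q_{\mathcal C}\prod_\alpha(1+f_\alpha),$$

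where $\mathcal Z$ is a constant, the product is finite, and $f_\alpha$ depends only on the values in a nonempty closed set $K_\alpha$. If

$$\max_{i\in\mathcal C}\sum_{\alpha:\,i\in K_\alpha}9^{|K_\alpha|}\|f_\alpha\|_\infty\le\frac14, \tag{14}$$

then $\mu$ has a link representation with these cells and kernels, and with $\theta\le1/6$.

For Theorem 3, take single records as unordered cells, $q_v=\nu_v$ and $f_{uv}=e^{\phi_{uv}}-1$. The sum in (14) is at most $81\cdot1.01/400<1/4$. Apply Theorem 1(b) with $n=b=1$. ∎

### D. Proof of Theorem 4

**Cells.** Fix an integer $L$, to be chosen later. The cells are the nonempty intersections of $V$ with the cubes $La+\{0,\dots,L-1\}^d$, for $a\in\mathbb Z^d$. Two cells *touch* if their labels satisfy $\|a-a'\|_\infty=1$. Color each cell by $a\bmod2$, and order the $2^d$ colors arbitrarily. Put $i<j$ if a path of touching cells with strictly increasing colors leads from $i$ to $j$.

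Such a path has at most $2^d$ cells, so $|\downarrow\! j|,|\uparrow\! j|\le b:=2^{d(d+1)}$. Touching cells have different colors and are comparable. Sites in incomparable cells are therefore at $\ell_\infty$-distance more than $L$. Let $q_j=\mu(x_j\mid x_{<j})$, and put

$$H=\log\frac{\mu}{q_{\mathcal C}},\qquad\delta=ML^d\sum_{w\in\mathbb Z^d:\ \|w\|_\infty>L}e^{-\lambda\|w\|_\infty}.$$

Note that $\delta\to0$ as $L\to\infty$.

**The function $H$ has small increments.** List the cells by increasing color, and let $B_j$ be the set of cells listed before $j$. Then $H=\sum_jH_j$, where

$$H_j=\log\mu(x_j\mid x_{B_j})-\log q_j(x_j\mid x_{<j}).$$

Every cell of $B_j$ is either below $j$ or incomparable with it. The chain rule over the sites of $j$, together with (7), shows that changing the conditioning values on a set $A$ of sites changes $\log\mu(x_j\mid x_{B_j})$ by at most

$$\sum_{v\in j}\sum_{u\in A}Me^{-\lambda\|u-v\|_\infty}. \tag{15}$$

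The kernel $q_j$ is an average of $\mu(x_j\mid x_{B_j})$ over the values in the incomparable cells of $B_j$. Hence $|H_j|\le\delta$.

Now change the values in one cell $i$. Each of the at most $b$ terms with $j\ge i$ changes by at most $2\delta$. Any other term involves $x_i$ only through $\log\mu(x_j\mid x_{B_j})$, and only if $i$ and $j$ are incomparable. By (15), these terms change by at most $\delta$ in total. So $H$ changes by at most $(2b+1)\delta$.

**The function $H$ is a sum of small local terms.** Fix a reference configuration $x^0$. For a nonempty set $A$ of cells, define

$$\Phi_A(x_A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}H\big(x_{A'},x^0_{\mathcal C\setminus A'}\big).$$

Then $H=H(x^0)+\sum_A\Phi_A$. Pairing the terms that differ in one fixed cell gives $\|\Phi_A\|_\infty\le2^{|A|}(2b+1)\delta$.

Each term of $\log\mu$, and each $\log q_j$, depends only on the cells of some set $\downarrow\! j$. For edge terms this holds because neighboring sites lie in equal or touching cells. A function that does not depend on some cell of $A$ contributes zero to $\Phi_A$. Consequently $\Phi_A=0$ unless $A\subseteq\,\downarrow\! j$ for some $j$.

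Assign each nonzero $\Phi_A$ to one such $j$, and let $\Psi_j$ be the sum of those assigned to $j$. Then $\mu\propto q_{\mathcal C}\prod_je^{\Psi_j}$, where $\Psi_j$ depends only on $\downarrow\! j$ and $\|\Psi_j\|_\infty\le4^b(2b+1)\delta$. Choose $L=L(d,M,\lambda)$ so large that

$$b\,9^b\big(e^{4^b(2b+1)\delta}-1\big)\le\tfrac14 .$$

Lemma 2 applies with $f_j=e^{\Psi_j}-1$ and $K_j=\,\downarrow\! j$. By Theorem 1(b), the cost per request is at most $\frac65b^2L^d$. ∎

### E. Proof of Corollary 1

We use two known results about the zero-field Ising model.

- Ding, Song and Sun [16, Theorem 1.1] proved that the influence of one spin on another is largest in the absence of fields and other conditioning. In particular, if $x_A,x'_A$ differ only at $u$, then $|\mu(x_v\mid x_A)-\mu(x_v\mid x'_A)|\le\mathbb E[X_uX_v]$.
- The correlations $\mathbb E[X_uX_v]$ increase with $r$. For $\beta<\beta_c$, their limits decay exponentially in $\|u-v\|_\infty$. For $\beta\ge\beta_c$, the limits of $\mathbb E[X_0X_v]$ have infinite sum over $v$ [17], [18].

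Every single-site conditional probability is at least $(1+e^{4d\beta})^{-1}$. For $\beta<\beta_c$, the two results therefore give (7) with constants independent of $r$, and Theorem 4 applies.

For $\beta\ge\beta_c$, request the origin. By spin symmetry and (3), $\mathbb P(Y_v=\ast)\ge\mathbb E[X_0X_v]$. The cost of this single request tends to infinity with $r$. ∎

## VI. Discussion and Conclusion

Perfect privacy can be maintained under successive, irreversible deletions at bounded cost per request, for ergodic Markov chains and for the random fields above. The authors of [1] close by contrasting privacy, which needs only independence, with stationarity, which prescribes a distribution. Strong stationary sets provide both. For worst-case sets of two or more requests on a Markov chain, under the conditions of Theorem 2(b), they do so within a universal factor of the best one-shot cost of privacy alone.

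The results have limits. The law must be known exactly, and the requests must not depend on the data or on the erasures. If $X_0$ is certain to be the only request, the window of [1] remains optimal. The link probabilities (12) are explicit for Markov chains, but we make no claim about computing them efficiently for general fields. We also do not know whether, on graphs of exponential growth, successive deletion has bounded cost throughout the regime in which one-shot redaction does.

## Appendix: Proof of Lemma 2

We run a polymer induction for all closed marginals at once, in a norm that controls their Möbius coefficients.

**A normed algebra.** Consider families $F=(F(U))_U$ indexed by closed sets, where $F(U)$ is a real function of $x_U$. Operations are pointwise. Each family has a unique expansion over closed sets, including the empty set:

$$F(U)=\sum_{\gamma\subseteq U}F_\gamma,\qquad F_\gamma=\sum_{A\subseteq\max\gamma}(-1)^{|A|}F(\gamma\setminus A).$$

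Here $\max\gamma$ is the set of maximal cells of $\gamma$, and $F_\gamma$ is a function of $x_\gamma$. Define

$$\|F\|_*=\sum_\gamma2^{|\gamma|}\|F_\gamma\|_\infty .$$

This norm dominates $\sup|F|$ and has $\|1\|_*=1$. It is submultiplicative, because $(FG)_\gamma=\sum_{\gamma'\cup\gamma''=\gamma}F_{\gamma'}G_{\gamma''}$.

Say that $F$ *lives on* a closed set $K$ if $F(U)=F(U\cap K)$ for all closed $U$. By uniqueness of the expansion, $F_\gamma=0$ unless $\gamma\subseteq K$. In that case

$$\|F\|_*\le\sum_{\gamma\subseteq K}4^{|\gamma|}\sup|F|\le5^{|K|}\sup|F|. \tag{16}$$

**Polymers.** Let $\mathbb E_U$ denote expectation when $x_U$ is fixed and the other cells are generated in increasing order from the kernels $q_j$. The values in a closed set $K$ are generated from $x_{U\cap K}$ and the randomness of the cells of $K$. In particular, disjoint closed sets are independent under $\mathbb E_U$.

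A *polymer* $\Gamma$ is a nonempty set of indices $\alpha$ whose sets $K_\alpha$ have a connected intersection graph. Its support is $K_\Gamma=\bigcup_{\alpha\in\Gamma}K_\alpha$, and its weight is

$$w_\Gamma(U)=\mathbb E_U\prod_{\alpha\in\Gamma}f_\alpha .$$

This weight lives on $K_\Gamma$. For any $\Lambda\subseteq\mathcal C$, let $\Xi_\Lambda$ be the sum of $\prod w_\Gamma$ over all collections of polymers with pairwise disjoint supports contained in $\Lambda$. The empty collection contributes $1$. Expanding $\prod_\alpha(1+f_\alpha)$ into connected components gives

$$\mu_U=\mathcal Z^{-1}q_U\,\Xi_{\mathcal C}(U). \tag{17}$$

Put $a_\alpha=7^{|K_\alpha|}\|f_\alpha\|_\infty$. Let $y_r$ be the maximum over $i$ of $\sum_\Gamma\prod_{\alpha\in\Gamma}a_\alpha$, where the sum runs over polymers with $i\in K_\Gamma$ and at most $r$ members. Thus $y_0=0$.

Remove from such a polymer one member $\alpha$ with $i\in K_\alpha$. The rest splits into polymers with disjoint supports, each meeting $K_\alpha$. These can be assigned to distinct cells of $K_\alpha$, so

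$$y_{r+1}\le\max_i\sum_{\alpha:\,i\in K_\alpha}a_\alpha(1+y_r)^{|K_\alpha|}.$$

Since $7\cdot\frac54\le9$, condition (14) gives $y_r\le1/4$ for all $r$ by induction. Combining this with (16) and $5\cdot\frac43\le7$, we obtain for every cell $i$

$$\sum_{\Gamma:\,i\in K_\Gamma}\Big(\frac43\Big)^{|K_\Gamma|}\|w_\Gamma\|_*\le\frac14 . \tag{18}$$

**The induction.** We claim that $\Xi_\Lambda$ is pointwise positive and that

$$\big\|\Xi_\Lambda/\Xi_{\Lambda\setminus\{i\}}-1\big\|_*\le\frac14\qquad\text{for all }i\in\Lambda. \tag{19}$$

We have $\Xi_\emptyset=1$. Assume the claim for sets smaller than $\Lambda$. Separating the polymer that covers $i$, if there is one, gives

$$\frac{\Xi_\Lambda}{\Xi_{\Lambda\setminus\{i\}}}-1=\sum_{\Gamma:\,i\in K_\Gamma\subseteq\Lambda}w_\Gamma\,\frac{\Xi_{\Lambda\setminus K_\Gamma}}{\Xi_{\Lambda\setminus\{i\}}}.$$

The last ratio is a product of $|K_\Gamma|-1$ inverses of ratios covered by the induction hypothesis. Each inverse has norm at most $4/3$, by the geometric series. Now (18) gives (19), and positivity follows because the norm dominates the supremum.

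**The representation.** Let $\ell=\log\Xi_{\mathcal C}$ and fix a cell $i$. Write

$$\ell=\log\Xi_{\mathcal C\setminus\{i\}}+\log\big(\Xi_{\mathcal C}/\Xi_{\mathcal C\setminus\{i\}}\big).$$

Every closed set avoiding $i$ lies in the closed set $\mathcal C\setminus\uparrow\! i$. The first term therefore lives on that set, and has no coefficient at any $\gamma\ni i$. By (19) and the logarithmic series, the second term has norm at most $\log(4/3)$. Hence

$$\sum_{\gamma\ni i}2^{|\gamma|}\|\ell_\gamma\|_\infty\le\log\frac43 .$$

For nonempty closed $\gamma$, set $J_\gamma=\ell_\gamma+\|\ell_\gamma\|_\infty\ge0$. Since $\ell_\emptyset$ is a constant, (17) becomes (5). Finally, $2(r-1)\le2^{r-1}$ for every integer $r\ge1$, so

$$\theta\le\max_i\sum_{\gamma\ni i}2(|\gamma|-1)\|\ell_\gamma\|_\infty\le\frac12\log\frac43<\frac16 .$$

∎
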